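# Rate-Optimal Multi-Turn Preference Alignment via Networks Trained Only on Coin Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-based methods for online RLHF explore with a neural network fitted to coin flips, but their guarantees concern a confidence width that the network is not known to compute. We prove a guarantee for the network itself, for every architecture and training procedure. A network fitted to Gaussian coins on top of a frozen random function yields both a value estimate and an inverse count that offsets the error of this estimate at every input. Its training targets never contain a reward or a preference. Within a proximal policy iteration, this bounds regret by the network's test error *on its own training distribution*. Acting greedily on the usual count bonus can have linear regret under the same condition. In linear MDPs with preferences only between complete transcripts, a test error of order $d/n$ gives regret $\mathrm{poly}(H)\,d\log T/\beta$, or $\mathrm{poly}(H)\sqrt{dT(1+D)}$ under a different tuning. Here $\beta$ is the KL coefficient and $D$ is the divergence of the optimal policy from the reference. The dependence on $d$ and $T$ is optimal, and the second bound extends to every kernel. For a single turn, we give a variant that needs one coin per example.

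## 1 Introduction

Online Reinforcement Learning from Human Feedback (RLHF) can find good responses that the reference model almost never produces, provided that it explores. Bai et al. (2025) proposed Count-based Online Preference Optimization (COPO) for this purpose. Each iteration trains a coin-flipping network (CFN; Lobel et al., 2023) on fresh responses, rewards the responses on which the network's output is large, and makes the updated policy the next reference. Their analysis treats an exact elliptical bonus, which they relate to counts for one-hot features. It does not cover the trained network.

Two obstacles stand in the way of such a guarantee. A trained network may report a small bonus on a good response that it has never seen. It may also report a large bonus on a bad one, which the policy update will then seek out. Both failures occur outside the training distribution, where supervised learning promises nothing. In particular, bounding regret by the bonuses that the *next* policy collects leaves the second obstacle untouched.

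We overcome both with *Inverse-Count Preference Optimization* (ICPO). A Gaussian identity turns any CFN into a value estimator whose error is controlled by the CFN's own output. The policy then takes a bounded proximal step, with a bonus proportional to the inverse count rather than its square root. The resulting bound depends on the network only through its in-distribution test error, which can be measured without labels.

We make three contributions. (i) We reduce multi-turn RLHF in kernel MDPs to i.i.d. regression on synthetic targets, for an arbitrary learner and without coverage assumptions (Theorem 1). (ii) The reduction loses nothing in $d$ or $T$: it gives the optimal bandit rates from preferences between complete transcripts (Corollary 1). (iii) For a single turn, one coin per example and two training runs per iteration suffice (Theorem 2).

## 2 Preliminaries

An episode starts from a prompt $x_1\sim\rho$. At turn $h\le H$, the policy draws a response $y_h\sim\pi_h(\cdot|x_h)$ from a finite set $\mathcal Y$, and the state moves to $x_{h+1}\sim P_h(\cdot|x_h,y_h)$. The transitions are unknown. The hidden rewards $r_h(x,y)$ are nonnegative and sum to at most 1 along any trajectory, from any turn and state. We write $R(\tau)$ for the total reward of a transcript, and $Q^\pi_h,V_h^\pi\in[0,1]$ for the unregularized value functions. Policies are Markov, all functions are measurable, and $C$ denotes an absolute constant.

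**Reward Modeling from Preference Data.** Given transcripts $\tau,\tau'$ with the same prompt, an annotator prefers $\tau$ with the Bradley–Terry probability $p=\sigma(R(\tau)-R(\tau'))$. We query independent annotators at the ticks of a simulated unit-rate Poisson clock until each transcript has won once. By Poisson thinning, the first winning times $U,U'$ are independent exponentials with rates $p$ and $1-p$. Hence
$$\ell:=\log(U'/U)=R(\tau)-R(\tau')+\zeta, \tag{1}$$
where $\zeta$ is standard logistic, with mean 0 and variance $\pi^2/3$. The expected number of comparisons is $1+\frac p{1-p}+\frac{1-p}p<4.1$.

**RL Fine-tuning.** Let $\pi_{\rm ref}$ have full support, and let $\mathrm{KL}(\pi\|\pi')$ be the divergence between transcript laws. For $\beta\in[0,1]$, the objective is
$$J_\beta(\pi)=\mathbb E_\pi R-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$
Fix a policy $\pi^\star$ that is optimal from every turn and state. Set $\mathrm{SubOpt}(\pi)=J_\beta(\pi^\star)-J_\beta(\pi)$ and $D=\mathrm{KL}(\pi^\star\|\pi_{\rm ref})$. Then
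$$\mathrm{SubOpt}(\pi_{\rm ref})+\beta D=\mathbb E_{\pi^\star}R-\mathbb E_{\pi_{\rm ref}}R\le1. \tag{2}$$
Thus $D\le1/\beta$. For a uniform reference, also $D\le H\log|\mathcal Y|$. We define $\mathrm{Regret}(T)$ as the expected sum of $\mathrm{SubOpt}$ over the policies played in the first $T$ episodes.

**Coin-Flipping Networks.** A *learner* is any randomized map from a training set to a function $f$ with values in $\mathbb R^m$. It may depend on everything that happened before its batch was drawn, so warm starts are allowed.

Given inputs $z_1,\dots,z_n$, a kernel $k$ and $\lambda>0$, draw independent centered Gaussian processes $g_1,\dots,g_m$ with covariance $k/\lambda$. These are the *priors*. For $k(z,z')=\langle\phi(z),\phi(z')\rangle$, they form a frozen random linear layer on $\phi$. Draw independent *coins* $\xi_{ij}\sim N(0,1)$, and train the learner on the targets $(g_j(z_i)+\xi_{ij})_{j\le m}$. The CFN is $c=f-g$. With $\mathrm{clip}_a$ denoting projection onto $[-a,a]$, put
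$$\psi_j(z)=\mathrm{clip}_1(c_j(z)),\qquad \hat v(z)=\frac1m\sum_{j=1}^m\psi_j(z)^2 .$$
For a lookup table, $c_j(z)$ is the average of the coins seen at $z$, so $\hat v(z)$ estimates the inverse count.

The *test error* is $\mathbb E\,\hat v(z)$ when $z_1,\dots,z_n,z$ are i.i.d. It is at most the learner's mean squared error per output.

## 3 Inverse-Count Preference Optimization

### 3.1 Theoretical Motivation

**Assumption 1 (Kernel MDP).** For a known kernel $k$ on state–response pairs and a known $B>0$, the functions $r_h$ and $P_hV$ have RKHS norm at most $B$, for all $h$ and all $V$ with $\|V\|_\infty\le1$.

For $H=1$ and a linear kernel, this is the linear reward model of Bai et al. (2025), up to normalization. On triples $(x,y,y')$ we use the difference kernel, whose priors are $g(x,y)-g(x,y')$. Passing from $q(x,y)$ to $q(x,y)-q(x,y')$ does not increase the RKHS norm.

Suppose that the inputs carry labels $\ell_1,\dots,\ell_n$. Fix a range $M\ge0$, a scale $L\ge\max(2,M+1)$ and a tolerance $\omega\in(0,1]$. Train one CFN, without the labels, using
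$$\lambda=\omega/B^2,\qquad \iota=2\log(4L^2/\omega),\qquad m=\lceil(n+4L^2)\iota\rceil .$$
Then weight each output by the correlation between its coins and the labels, and add the inverse count:
$$\hat q(z)=\mathrm{clip}_{M+1}\Big(\underbrace{\frac1m\sum_{j=1}^m\psi_j(z)\sum_{i=1}^n\xi_{ij}\ell_i}_{\text{value estimate}}+\underbrace{8L^2\,\hat v(z)}_{\text{count bonus}}\Big). \tag{3}$$

**Lemma 1.** *Fix the inputs and any test point $z$. Let the labels be independent of each other and of the priors, the coins and the learner. Suppose that they have means $q(z_i)$ and variances at most $L^2$, where $\|q\|_\infty\le M$ and $q$ has RKHS norm at most $LB$. For every learner, $w=\hat q(z)-q(z)$ and $v=\mathbb E\,\hat v(z)$ satisfy*
$$-\omega\le\mathbb Ew\le12L^2v+\omega,\qquad \mathbb Ew^2\le48L^3v+2L\omega .$$

The proof is in Appendix A.1. The lower bound says that the estimate is optimistic in expectation everywhere, however badly the learner extrapolates. The upper bounds will be needed only on the training distribution.

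### 3.2 ICPO Algorithm

Set $L=5H$ and $\eta=1/(8H^2)$. Choose an integer $n_1\ge1$, a growth rate $\varrho\in[1,1+\eta\beta]$ and tolerances $\omega_t\in(0,1]$. Let $n_t=\lfloor n_1\varrho^{t-1}\rfloor$.

**Algorithm 1 (ICPO).** Start from $\pi_1=\pi_{\rm ref}$. In iteration $t$, set $\hat V_{H+1}=0$ and perform the following steps for $h=H,\dots,1$. All episodes are fresh and are played by $\pi_t$. Each use of (3) has fresh priors and coins, and tolerance $\omega_t$.

1. *Preferences.* Repeat $n_t$ times: draw independent transcripts $\tau,\tau'$ from a common prompt and obtain $\ell$ from (1). Let $(x,y)$ be turn $h$ of $\tau$, and draw an unplayed response $y'\sim\pi_{t,h}(\cdot|x)$. With probability $1/2$ each, record the input $(x,y,y')$ with label $2\ell$, or $(x,y',y)$ with label $-2\ell$. Apply (3) with $M=1$ to obtain $\hat\Delta_h$.
2. *Transitions.* Draw $n_t$ episodes, and record $(x_h,y_h)$ with label $\hat V_{h+1}(x_{h+1})$. Apply (3) with $M=4(H-h)$ to obtain $\hat P_h$.
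3. *Update.* Put $\hat Q_h(x,y)=\mathbb E_{y'\sim\pi_{t,h}(\cdot|x)}\hat\Delta_h(x,y,y')+\hat P_h(x,y)$. Let $\pi_{t+1,h}(\cdot|x)$ and $\hat V_h(x)$ be the maximizer and the maximum of
$$F_{h,x}(p)=\langle p,\hat Q_h(x,\cdot)\rangle-\beta\,\mathrm{KL}(p\|\pi_{{\rm ref},h}(\cdot|x))-\eta^{-1}\mathrm{KL}(p\|\pi_{t,h}(\cdot|x)) \tag{4}$$
over distributions $p$ with $\beta\,\mathrm{KL}(p\|\pi_{{\rm ref},h}(\cdot|x))\le1$.

Let $\epsilon_t$ be the largest of the $2H$ expected test errors in iteration $t$. Let $K$ be the iteration that contains episode $T$.

**Theorem 1.** *Under Assumption 1, for every learner,*
$$\mathrm{Regret}(T)\le C\Big(H^3n_1(1+D)+\sum_{t<K}n_t\big(H^4\epsilon_t+H^2\omega_t\big)\Big).$$

The proof is in Appendix A.2. The learner need not minimize a loss, return a function in the RKHS, or stay near its initialization. Its outputs may share all their parameters. It has to predict well only for random targets, and only on the distribution it was trained on.

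**Why does in-distribution error suffice?** Let $W(\tau)$ be the total estimation error along a transcript. The proximal term limits what the new policy can gain from this error to $\mathbb E_{\pi_t}[W+\eta W^2]$, an average under the training distribution. The only other error term is $-\mathbb E_{\pi^\star}W$. Neither policy depends on the current batch, so Lemma 1 applies without a union bound over responses or value functions. This also avoids the extra dimension factor that a confidence radius would introduce.

### 3.3 Pseudo-count via a Single Coin

Estimator (3) uses more coins per example than there are examples. For $H=1$, one coin is enough if the learner is also run on disguised labels.

Draw $n_t$ inputs $z_i=(x_i,y_i,y_i')$, with both responses from $\pi_t$, and obtain $\ell_i$ from (1). Draw independent priors $g,g'$ with $\lambda=\omega_t/(64B^2\log(e/\omega_t))$, standard logistic coins $\xi_i$, and a uniform sign $s$. Run the same scalar learner twice from the same state. The first run, on targets $g(z_i)+\xi_i$, returns $f$. The second, on targets $g'(z_i)+s\ell_i$, returns $f'$. Replace steps 1 and 2 by $\hat P_1=0$ and
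$$\hat\Delta_1=\mathrm{clip}_2\big(s(f'-g')\big)+2\min\{(f-g)^2,1\}. \tag{5}$$

**Theorem 2.** *Under Assumption 1 with $H=1$, let $\epsilon_t$ be the expected test error of the first run. For every learner,*
$$\mathrm{Regret}(T)\le C\Big(n_1(1+D)+\sum_{t<K}n_t(\epsilon_t+\omega_t)\Big).$$

The proof is in Appendix A.3. The logistic coins are exactly the labels that (1) would produce if every annotator flipped a fair coin.

## 4 Related Works

**RLHF and iterative online RLHF.** Xiong et al. (2024) and Xie et al. (2025) obtain $\sqrt T$-type guarantees through optimism. Zhao et al. (2025) prove logarithmic regret for KL-regularized objectives, with quadratic dependence on $d$ in the linear case. Ji et al. (2026) obtain nearly matching bounds for multi-armed bandits. Cassel et al. (2024) treat linear MDPs with episode-level rewards, and Pavlovic et al. (2026) treat kernel MDPs with episode-level preferences. Each of these analyses relies on a specified estimator. Regression-oracle reductions for bandits pay for the number of actions (Simchi-Levi and Xu, 2022), or use an online oracle together with an explicit design in feature space (Zhu et al., 2022).

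Fresh on-policy batches were used by Liu et al. (2023), whose purely on-policy method needs $\tilde O(d^2/\varepsilon^4)$ episodes. Update (4) is a form of regularized dynamic programming (Geist et al., 2019; Moulin and Neu, 2023). Estimating advantages from whole-episode returns goes back to Williams (1992), and Lancewicki and Mansour (2025) use it for aggregate feedback.

**Count-based exploration.** CFNs are due to Lobel et al. (2023). Frozen random functions appear in Osband et al. (2018) and Burda et al. (2019). Two results are closest to Lemma 1. Ciosek et al. (2020) observe that the expected error of any predictor of a random prior dominates the posterior variance. Ash et al. (2022) prove regret bounds for linear least squares fitted to random targets. The first gives neither a value estimate nor a regret bound, and the second fixes the learner.

Inverse-count bonuses appear in exponential-weights methods (Auer et al., 2002; Bartlett et al., 2008; Luo et al., 2021) and in K-learning (O'Donoghue, 2021). The disguise in (5) follows the ideas of random self-reduction (Blum et al., 1993) and the Gaussian mechanism of differential privacy.

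## 5 Instantiations

### 5.1 Regret Rates

**Corollary 1.** *Suppose that $\epsilon_t\le d/n_t$ for all $t<K$, where $d\ge1$.*

*(a) If $\beta>0$, take $n_1=1$, $\varrho=1+\eta\beta$ and $\omega_t=1/n_t$. Then $K\le CH^2\beta^{-1}\log(2T)$ and*
$$\mathrm{Regret}(T)\le CH^6\,d\,\beta^{-1}\log(2T).$$

*(b) For any $\beta\in[0,1]$ and $T\ge\bar D\ge1+D$, take $\varrho=1$, $n_1=\lceil\sqrt{dT/\bar D}\,\rceil$ and $\omega_t=1/K$. Then*
$$\mathrm{Regret}(T)\le CH^3\sqrt{dT\bar D}.$$

*Both statements also hold for the one-coin algorithm when $H=1$.*

Standard learners meet the hypothesis. Let $\Gamma_T=\sup\log\det(I+B^2\mathbf G)$ be the information gain, where $\mathbf G$ ranges over the Gram matrices of $k$ at $T$ points.

**Lemma 2.** *For a linear kernel in dimension $d_0$, minimum-norm least squares has test error at most $7d_0/n$, for either type of coin and every $\lambda$. For any kernel, kernel ridge regression has $\epsilon_t\le6\Gamma_T/n_t$ for $t<K$ in Algorithm 1, whenever $\varrho=1$ and $\omega_t=1/K$.*

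Both proofs are in Appendix A.4.

Theorem 1 uses only the conditional mean and second moment of $\ell$. It therefore also holds when returns are observed with unit-variance noise, by taking $\ell$ to be the difference of two returns. In that model, lower bounds for $d$-armed bandits show that the rates are optimal in $d$ and $T$:

- The order $\sqrt{dT}$ is necessary when $\beta=0$ (Auer et al., 2002).
- Ji et al. (2026) prove the lower bound $\Omega(d\beta^{-1}\log(T\beta^2/d))$ for $T\ge d/\beta^2$. Part (a) matches it up to a constant once $T\ge(d/\beta^2)^2$. For expected regret and $\beta\le1$, this closes the $\log T$ gap that they leave open.

For a general kernel and a uniform reference, part (b) gives $O(H^{7/2}\sqrt{\Gamma_TT\log|\mathcal Y|})$ when $\Gamma_T\ge1$ and $|\mathcal Y|\ge2$. This is the kernel-bandit rate sought for MDPs by Vakili (2024), here with i.i.d. prompts, finitely many responses and only preference feedback. Hu and Simchi-Levi (2026) study the minimax question for Sobolev kernels.

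### 5.2 Ablation

The usual way of acting on a count bonus does not give such a reduction, even if the reward is known.

**Proposition 1.** *For every $\alpha>0$ and $T$, there is a one-dimensional linear bandit and a learner with the following properties. The learner has test error at most $3/n$ for every input distribution and every $n\le T$. The rule that retrains the CFN on all past responses, with fresh priors and coins, and plays $\arg\max_y\{r(y)+\alpha\sqrt{\hat v(y)}\}$ has unregularized regret at least $\frac12\min(\alpha,1)(T/2-8)$.*

The proof is in Appendix A.5.

## 6 Conclusion

A coin-flipping network supports rate-optimal exploration whenever it predicts well on its own training distribution. We do not prove that any particular deep network has small test error, although this quantity is observable. The results are in expectation, the environment must satisfy Assumption 1, and each pair receives about four comparisons rather than one. The powers of $H$ are not optimized. We also assume that update (4) is computed exactly, which can be expensive when $\mathcal Y$ is a set of full sequences (Foster et al., 2025). Whether one coin suffices for several turns remains open.

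## A Theoretical Proof

### A.1 Proof of Lemma 1

We omit the argument $z$ from $c_j$, $\psi_j$ and $\hat v$. Note that $\iota>5$, so $m\ge\max(n,\iota,20L^2)$.

**A Gaussian variable hidden from the learner.** Let $\mathbf G$ be the Gram matrix at $z_1,\dots,z_n,z$, and let $\mathbf q,\mathbf g_j$ be the vectors of values at these points. Since $q$ lies in the RKHS, $\mathbf q$ is in the range of $\mathbf G$ and $\mathbf q^\top\mathbf G^+\mathbf q\le\|q\|^2$. Hence
$$Z_j=\lambda\,\mathbf q^\top\mathbf G^+\mathbf g_j\quad\text{satisfies}\quad\mathrm{Cov}(\mathbf g_j,Z_j)=\mathbf q,\qquad\mathrm{Var}\,Z_j\le\lambda\|q\|^2. \tag{6}$$
In particular, $\mathrm{Var}\,Z_j\le\omega L^2$. Define
$$S_j=\sum_i\xi_{ij}q(z_i)-Z_j.$$
Its variance $s^2$ is at most $(n+1)L^2\le L^2m/\iota$. Its covariance with each target $g_j(z_i)+\xi_{ij}$ is $q(z_i)-q(z_i)=0$. By joint Gaussianity, $S_j$ is independent of all the targets.

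Let $\mathcal G$ be generated by the targets and the learner's randomness, and write $\mathbb E_{\mathcal G}$ for conditional expectation. Given $\mathcal G$, the function $f$ is fixed. The pairs $(S_j,c_j)$ are then independent and Gaussian, with $S_j\sim N(0,s^2)$ and $\mathrm{Cov}_{\mathcal G}(S_j,c_j)=q(z)$. Gaussian integration by parts (Stein's lemma) gives
$$\mathbb E_{\mathcal G}[\psi_jS_j]=q(z)\,\mathbb P_{\mathcal G}(|c_j|<1). \tag{7}$$
If $c_j$ is conditionally constant, then $q(z)=0$ and both sides vanish.

**Decomposition.** Let $X$ be the argument of the clip in (3), minus $q(z)$. Put $e_i=\ell_i-q(z_i)$, $\Xi=(\xi_{ij})$ and $\bar v=\mathbb E_{\mathcal G}\hat v$. Define
$$N_1=\frac1m\sum_j\big(\psi_jS_j-\mathbb E_{\mathcal G}[\psi_jS_j]\big),\qquad N_2=\frac1me^\top\Xi\psi,\qquad N=N_1+N_2 .$$
By (7),
$$X=N-\frac{q(z)}m\sum_j\mathbb P_{\mathcal G}(|c_j|\ge1)+\frac1m\sum_j\psi_jZ_j+8L^2\hat v .$$
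The second term has absolute value at most $L\bar v$. The third has absolute value at most $L^2\hat v+\theta$, where $\theta=\sum_jZ_j^2/(4L^2m)$ and $\mathbb E\theta\le\omega/4$. Therefore
$$X\ge N-L\bar v+7L^2\hat v-\theta,\qquad|X-N|\le\Lambda:=L\bar v+9L^2\hat v+\theta . \tag{8}$$

**Variance.** For a standard normal $G$, we have $\mathbb P(G^2>u)\le e^{-u/2}$, and so $\mathbb E(G^2-\iota)_+\le2e^{-\iota/2}=\omega/(2L^2)$. Since $\psi_j^2S_j^2\le\iota s^2\psi_j^2+(S_j^2-\iota s^2)_+$, conditional independence yields
$$\mathbb E_{\mathcal G}N_1^2\le\frac{s^2}m\Big(\iota\bar v+\frac\omega{2L^2}\Big)\le L^2\bar v+\frac\omega2 .$$

Given everything except the labels, $N_2$ is centered and has variance at most $L^2\hat v\|\Xi\|_{\rm op}^2/m$. We use the bound $\mathbb P(\|\Xi\|_{\rm op}\ge\sqrt m+\sqrt n+u)\le e^{-u^2/2}$ of Davidson and Szarek (2001). With $b=(\|\Xi\|_{\rm op}-2\sqrt m)_+$, it gives
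$$\frac{\|\Xi\|_{\rm op}^2}m\le6+\frac{3b^2}m\le9+\frac{3(b^2-m)_+}m,\qquad\mathbb E\,\frac{3(b^2-m)_+}m\le\frac{6e^{-m/2}}m\le\frac\omega{4L^2}.$$
Now $\hat v\le1$, and $N_1,N_2$ are conditionally uncorrelated. Hence there is a $\mathcal G$-measurable $\vartheta\ge0$ with
$$\mathbb E_{\mathcal G}N=0,\qquad\mathbb E_{\mathcal G}N^2\le10L^2\bar v+\vartheta,\qquad\mathbb E\vartheta\le\omega . \tag{9}$$

**Optimism survives clipping.** The error $w$ is the projection of $X$ onto an interval that contains $[-1,1]$ and lies in $[-2L,2L]$. Thus
$$\min(X,1)\le w\le\max(X,-1),\qquad|w|\le\min(|X|,2L).$$
We use a case of the inequality of Scarf (1958): if $\mathrm{Var}\,Y\le4\,\mathbb EY$, then $\mathbb E\min(Y,1)\ge0$. Indeed, $2\min(Y,1)=Y+1-|Y-1|$, and the hypothesis gives $\mathbb E(Y-1)^2\le(\mathbb EY+1)^2$.

Apply this conditionally to $Y=N-L\bar v+7L^2\hat v+\vartheta/2$. Its conditional mean is at least $6.5L^2\bar v+\vartheta/2$. Since $\mathrm{Var}_{\mathcal G}\,\hat v\le\bar v/m$, its conditional variance is at most
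$$20L^2\bar v+2\vartheta+98L^4\bar v/m\le25L^2\bar v+2\vartheta.$$
Hence $\mathbb E\min(Y,1)\ge0$. By (8), $w\ge\min(Y,1)-\vartheta/2-\theta$, so $\mathbb Ew\ge-\omega$.

**Upper bounds.** By (8),
$$w\le\max(N,-1)+\Lambda\le N+N^2/4+\Lambda,\qquad w^2\le\big(|N|+\min(\Lambda,2L)\big)^2\le2N^2+4L\Lambda .$$
Take expectations, using (9), $\mathbb E\Lambda\le9.5L^2v+\omega/4$ and $L\ge2$. ∎

### A.2 Proof of Theorem 1

Fix $t$ and write $D_t=\mathrm{KL}(\pi^\star\|\pi_t)$. Define
$$w_h=\hat Q_h-(Q^{\pi_t}_h-V^{\pi_t}_h)-P_h\hat V_{h+1},\qquad W(\tau)=\sum_hw_h(x_h,y_h).$$
We first bound the effect of one update.

**Lemma 3.** *If $W$ is bounded and $\eta W\le1$, then*
$$\mathrm{SubOpt}(\pi_{t+1})+(\beta+\eta^{-1})D_{t+1}\le\eta^{-1}D_t+\mathbb E_{\pi_t}[W+\eta W^2]-\mathbb E_{\pi^\star}W .$$

*Proof.* The optimal regularized value at any state is nonnegative, by comparison with $\pi_{\rm ref}$. It is also at most $1-\beta\,\mathrm{KL}(\pi^\star_h(\cdot|x)\|\pi_{{\rm ref},h}(\cdot|x))$. Hence $\pi^\star_h(\cdot|x)$ is feasible in (4).

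The function $F_{h,x}$ is a linear function plus $\beta+\eta^{-1}$ times the entropy. Its feasible set is convex and contains a distribution of full support. So the maximizer has full support, and first-order optimality gives, for every feasible $p$,
$$F_{h,x}(p)-\hat V_h(x)\le-(\beta+\eta^{-1})\,\mathrm{KL}(p\|\pi_{t+1,h}(\cdot|x)).$$

Under any policy $\pi$, the terms $P_h\hat V_{h+1}-\hat V_h$ telescope in expectation, and the advantages sum to $\mathbb E_\pi R-\mathbb E_{\pi_t}R$. With the chain rule for KL,
$$\mathbb E_\pi\sum_h\big[F_{h,x_h}(\pi_h(\cdot|x_h))-\hat V_h(x_h)\big]=J_\beta(\pi)+\mathbb E_\pi W-\eta^{-1}\mathrm{KL}(\pi\|\pi_t)-\mathbb E_{\pi_t}R-\mathbb E_\rho\hat V_1 .$$
The left side is 0 for $\pi_{t+1}$, and at most $-(\beta+\eta^{-1})D_{t+1}$ for $\pi^\star$. Subtract the two cases, and use
$$\mathbb E_{\pi_{t+1}}W-\eta^{-1}\mathrm{KL}(\pi_{t+1}\|\pi_t)\le\eta^{-1}\log\mathbb E_{\pi_t}e^{\eta W}\le\mathbb E_{\pi_t}[W+\eta W^2].$$
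These two inequalities follow from the Gibbs variational principle and from $e^u\le1+u+u^2$ for $u\le1$. ∎

**Lemma 1 applies to both steps.** Since $\pi_t$ is feasible in (4), we have $\min_y\hat Q_h-1\le\hat V_h\le\max_y\hat Q_h$. The clips give $|\hat Q_h|\le4(H-h)+3$, so $|\hat V_{h+1}|\le4(H-h)$. The labels in step 2 are therefore bounded by $M\le L-1$. Their mean $P_h\hat V_{h+1}$ has RKHS norm at most $LB$.

In step 1, the policy is Markov. Given $x_h$, the response $y_h$ is thus independent of the earlier turns and of $\tau'$. Hence, for some function $b_h$,
$$\mathbb E[\ell\mid x_h=x,\,y_h=y]=b_h(x)+Q_h^{\pi_t}(x,y).$$
The played and unplayed responses are i.i.d. given $x$, so the random order is independent of the recorded input. The label of $(x,y,y')$ therefore has mean
$$\Delta_h(x,y,y')=Q_h^{\pi_t}(x,y)-Q_h^{\pi_t}(x,y').$$
This function is bounded by 1 and has RKHS norm at most $2B$. The label has conditional second moment at most $4(1+\pi^2/3)<L^2$.

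**One iteration.** Averaging $\Delta_h$ over $y'\sim\pi_t$ gives the advantage. Thus $W$ is the sum of the $2H$ terms $\mathbb E_{y'}(\hat\Delta_h-\Delta_h)$ and $\hat P_h-P_h\hat V_{h+1}$. These are bounded by $3$ and $8H-7$ respectively, so $\eta|W|\le1$. By Cauchy–Schwarz, $\eta W^2$ is at most $1/(4H)$ times the sum of their squares.

For each term, condition on everything before its batch. This fixes the regression function, and also the law of the test point under both $\pi_t$ and $\pi^\star$. Under $\pi_t$, that law is the training distribution. Apply Lemma 1 at each test point and integrate, using Jensen's inequality for the average over $y'$. Each term contributes at most
$$(12L^2\epsilon_t+\omega_t)+\frac{48L^3\epsilon_t+2L\omega_t}{4H}+\omega_t=1800H^2\epsilon_t+4.5\,\omega_t$$
to the expectation of $\mathbb E_{\pi_t}[W+\eta W^2]-\mathbb E_{\pi^\star}W$. With $\delta_t=3600H^3\epsilon_t+9H\omega_t$, Lemma 3 gives
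$$\mathbb E\,\mathrm{SubOpt}(\pi_{t+1})+(\beta+\eta^{-1})\,\mathbb ED_{t+1}\le\eta^{-1}\mathbb ED_t+\delta_t. \tag{10}$$

**Summation.** Let $a_t=n_1\varrho^{t-1}$. Then $n_t\le a_t$, $a_{t+1}\le3n_t$ and $a_{t+1}\eta^{-1}\le a_t(\beta+\eta^{-1})$. Multiply (10) by $a_{t+1}$ and sum over $t<K$. The divergences telescope, and (2) yields
$$\sum_{t\le K}n_t\,\mathbb E\,\mathrm{SubOpt}(\pi_t)\le n_1(1+8H^2D)+3\sum_{t<K}n_t\delta_t . \tag{11}$$
Iteration $t$ uses $3Hn_t$ episodes, which proves the theorem. ∎

### A.3 Proof of Theorem 2

Fix the past, the inputs and a test point $z$. Write $\omega=\omega_t$, $\Delta(x,y,y')=r_1(x,y)-r_1(x,y')$, $c=f(z)-g(z)$ and $v=\mathbb E\min(c^2,1)$.

The targets of the second run are $(g'+s\Delta)(z_i)+s\zeta_i$, and $s\zeta_i$ is standard logistic. Given $s$, this is a copy of the first run with its prior shifted by $s\Delta$. Let $e=f'(z)-g'(z)-s\Delta(z)$ be its error.

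At the $n+1$ relevant points, the shifted prior has density $\Upsilon=\exp(sZ-a^2/2)$ with respect to the original one. Here $Z$ is defined by (6) with $q=\Delta$, and
$$a^2=\mathrm{Var}\,Z\le\frac{\omega}{64(1+\log(1/\omega))}.$$
The event $|\Upsilon-1|>\sqrt\omega$ forces $|Z|>\sqrt\omega/4$, so it has probability at most $\omega^2$. Also $\mathbb E(\Upsilon-1)^2=\exp(a^2)-1\le1$. By Cauchy–Schwarz, every bounded $F$ satisfies
$$\big|\mathbb E[F(e)\mid s]-\mathbb EF(c)\big|\le\sqrt\omega\,\mathbb E|F(c)|+\omega\|F\|_\infty . \tag{12}$$

Let $\chi(u)=\mathrm{clip}_2(\Delta(z)+u)-\Delta(z)$. The error of (5) is $w=\chi(se)+2\min(c^2,1)$, so $|w|\le5$. Since $|\Delta(z)|\le1$,
$$|\chi(u)|\le3\min(|u|,1),\qquad\tfrac12|\chi(u)+\chi(-u)|\le\mathbf 1\{|u|>1\}.$$
Apply (12) to $\chi(s\,\cdot)$ and to its square, and average over $s$:
$$|\mathbb E\chi(se)|\le v+3\sqrt{\omega v}+3\omega\le2v+6\omega,\qquad\mathbb E\chi(se)^2\le18v+9\omega .$$
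It follows that $-6\omega\le\mathbb Ew\le4v+6\omega$ and $\mathbb Ew^2\le44v+18\omega$.

Lemma 3 applies with $\eta=1/8$. Integrating as in Appendix A.2 gives (10) with $\delta_t=10\epsilon_t+15\omega_t$. Iteration $t$ uses $2n_t$ episodes, so (11) completes the proof. ∎

### A.4 Proofs of Corollary 1 and Lemma 2

*Proof of Corollary 1.* In (a), if $K\ge2$, then $\varrho^{K-2}\le2n_{K-1}\le2T$. Since $\log\varrho\ge\beta/(9H^2)$, the bound on $K$ follows. Each summand in Theorem 1 is at most $2H^4d$, and $1+D\le2/\beta$.

In (b), we have $K-1\le T/(3Hn_1)$. Theorem 1 then gives regret at most $CH^3(n_1\bar D+dT/n_1)$, and both terms in parentheses are at most $2\sqrt{dT\bar D}$. The same calculations apply to Theorem 2, with $2n_t$ episodes per iteration. ∎

*Proof of Lemma 2.* For least squares, let $\Phi$ be the design matrix and $\varphi$ the test feature. Let $u=\varphi^\top(\Phi^\top\Phi+\varphi\varphi^\top)^+\varphi$ be its leverage. The $n+1$ leverages are exchangeable and sum to at most $d_0$, so $\mathbb Eu\le d_0/(n+1)$.

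If $\varphi$ is outside the row span of $\Phi$, then $u=1$. Otherwise the prior cancels, and $c_j=\varphi^\top\Phi^+\xi_{\cdot j}$ has variance at most $\frac{\pi^2}3\cdot\frac u{1-u}$. Treating $u\le1/2$ and $u>1/2$ separately gives $\mathbb E[\min(c_j^2,1)\mid\Phi,\varphi]\le7u$.

For kernel ridge regression with parameter $\lambda$, the output is the Gaussian posterior mean. Thus $c_j(z)\sim N(0,\sigma_n^2(z))$, where $\sigma_i^2$ is the posterior variance after $i$ inputs. This variance decreases with $i$, and the inputs are i.i.d. Hence, with $n=n_1$, the test error is at most
$$\frac1n\sum_{i=1}^n\mathbb E\min\{\sigma_{i-1}^2(z_i),1\}\le\frac2n\,\mathbb E\sum_{i=1}^n\log\big(1+\sigma_{i-1}^2(z_i)\big)=\frac2n\,\mathbb E\log\det\Big(I+KB^2\sum_i\varphi_i\varphi_i^\top\Big).$$
Each $\varphi_i$ is a feature of $k$ or a difference of two, and $(\phi-\phi')(\phi-\phi')^\top\preceq2\phi\phi^\top+2\phi'\phi'^\top$. By repeating points, the log-determinant is at most $\Gamma_{4nK}$. For $K\ge2$, we have $4nK\le8n(K-1)\le3T$. Finally, $\Gamma_{3T}\le3\Gamma_T$ by Fischer's determinant inequality. ∎

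### A.5 Proof of Proposition 1

Take one prompt, responses $\{0,\dots,T\}$, the feature $\phi(y)=\mathbf 1\{y=0\}$ and the reward $r=\gamma\phi$, where $\gamma=\frac12\min(\alpha,1)$. The learner runs least squares and then sets all its outputs to 1 at one uniformly random response $y^\circ\ge1$. By the leverage calculation in Appendix A.4 with unit-variance coins, its test error is at most $2/n+1/T\le3/n$.

The priors vanish at $y^\circ$, so its index $r+\alpha\sqrt{\hat v}$ equals $\alpha$. Once response 0 has been played at least 8 times, each $c_j(0)$ is an average of at least 8 fresh coins. Markov's inequality then gives $\hat v(0)<1/4$ with conditional probability at least $1/2$. On this event, the index of response 0 is less than $\gamma+\alpha/2\le\alpha$, so it is not played.

Response 0 is therefore played at most $8+T/2$ times in expectation. Every other round costs $\gamma$. ∎
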